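# Geometric Tail Lower Bounds for LSH Based Data Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing based clustering needs each cluster to land in few buckets. Bhaskara and Wijewardena (2018) control this number with a coin tossing argument, which bounds it, for each of their basic hashes, by a geometric random variable. We show that over a wide range no data-oblivious hash has a lighter tail.

Let $d\ge\ln n$ and $\alpha\ge1$, and suppose that points of $\mathbb R^d$ more than $\alpha$ apart collide with probability at most $1/n$. Then for each $j\le n^{1/16}/2$, some set of at most $n$ points in a unit ball occupies more than $j$ buckets with probability at least
$$0.99\,(1-n^{-c/\alpha})^j-2n^{-1/(8\ln(15\alpha))},$$
where $c>0$ is an absolute constant. Coin tossing attains $(1-n^{-16/\alpha})^j$. The same lower bound holds for the probability that a cluster is split by all of $j$ arbitrarily correlated hashes. We also show that every partition of $\mathbb R^d$ into cells of diameter at most $\alpha$ has a unit ball that meets at least $(d/3)e^{cd/\alpha}$ cells.

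## 1. Introduction

A natural way to distribute a clustering problem is to hash the points and let each machine handle a few buckets. Bhaskara and Wijewardena (2018) develop this idea for $k$-means using a product of locality sensitive hashes (PLSH). Their analysis rests on three lemmas, which say the following when clusters are scaled to radius one:

1. A cluster stays in one bucket with probability at least $3/4$.
2. Points more than $\alpha=O(\log n\log\log n)$ apart collide with inverse polynomial probability.
3. The number $n(C)$ of buckets occupied by a cluster $C$ has constant expectation.

The proof of the third lemma gives more than a mean. After a random projection, balls are carved out one at a time. Each ball that comes near the cluster has a fixed chance of swallowing all that remains of it. So, provided the projection does not stretch the cluster, the bucket count of one basic hash is dominated by a geometric random variable.

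This tail might be an artifact of independent tosses. With more careful placement of the buckets, a cluster could be cut in two now and then, but almost never in three. Likewise, the algorithm uses $O(\log k)$ runs, and one might hope to use far fewer by letting each run repair the cuts of the others. We show that in high dimension neither improvement is possible, within the ranges stated below.

### 1.1. Our Results

A *hash* is a random map $H:\mathbb R^d\to\mathbb N$ whose distribution does not depend on the data. Its *buckets* are its nonempty fibers. A *cluster* is a subset of a closed Euclidean unit ball $B(x)$, and $n(C)=n_H(C)=|H(C)|$.

We call $H$ an *$(\alpha,\delta)$-hash* if $\Pr[H(x)=H(y)]\le\delta$ whenever $\|x-y\|>\alpha$. Its buckets may be unbounded, as those of PLSH are. We call $H$ *$\alpha$-bounded* if all its buckets always have diameter at most $\alpha$. Throughout, $c=10^{-6}$ and $\ell=\ln(1/\delta)$.

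**Theorem 1.** *Let $\alpha\ge1$, $0<\delta<1$ and $d\ge\ell$. Let $j,m$ be positive integers with $(2j)^{16}\le m\le1/\delta$, and put*
$$q=1-\exp\Big(-\frac{c\sqrt{\ell\ln m}}{\alpha}\Big),\qquad \xi=\delta^{1/(8\ln(15\alpha))}.$$
*For every $(\alpha,\delta)$-hash, there is a cluster $C$ of at most $m$ points with*
$$\Pr[n(C)>j]\ge0.99\,q^j-2\xi .$$
*More generally, let $H_1,\dots,H_r$ be $(\alpha,\delta)$-hashes with any joint distribution, and write $j=j_1+\dots+j_r$ with positive integers $j_a$. Then the same bound holds, for some such cluster, for $\Pr[n_{H_a}(C)>j_a\text{ for all }a]$.*

The coin tossing argument, applied to standard constructions, gives upper bounds of the same form.

**Proposition 2.** *The following hold in every dimension $d$.*

*(a) For $\alpha>0$ and $0<\delta<1$, there is an $(\alpha,\delta)$-hash such that, for all $j,m$ and all clusters of at most $m$ points,*
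$$\Pr[n(C)>j]\le\Big(1-\exp\Big(-\frac{8\sqrt{\ell\ln m}}{\alpha}-\frac{8\ell}{\alpha^2}\Big)\Big)^j .$$

*(b) For $\alpha\ge4$, there is an $\alpha$-bounded hash with $\Pr[n(C)>j]\le(1-e^{-8d/\alpha})^j$ for all $j$ and all clusters.*

Thus, when $\alpha\ge\sqrt{\ell/\ln m}$ and $q^j\ge4\xi$, Theorem 1 gives the optimal geometric rate up to a constant factor in $\alpha$.

For the setting of PLSH, take $m=n$, $\delta=1/n$ and $d\ge\ln n$. Constant values of $j$ already show that either one of properties 1 and 3 forces $\alpha=\Omega(\log n)$. At $\alpha=\Theta(\log n\log\log n)$, the best achievable tail is
$$\big(\Theta(1/\log\log n)\big)^{j}\qquad\text{for all } 1\le j\le\frac{c'\log n}{\log\log n\cdot\log\log\log n},$$
where $c'>0$ is a constant.

For bounded buckets and whole balls, we obtain a bound with no restriction on the dimension, and with no error term up to $j=d$.

**Theorem 3.** *Let $\alpha\ge1$ and $d,j\ge1$. Every $\alpha$-bounded hash satisfies*
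$$\sup_x\Pr[n(B(x))>j]\ge(1-e^{-cd/\alpha})^j-e^{-d/2}.$$
*If $j\le d$, the last term can be omitted. Both statements extend to jointly distributed hashes as in Theorem 1.*

We record two consequences.

**Corollary 4 (correlated runs).** *Assume the hypotheses of Theorem 1 with $j=r$. Let $k$ be a positive integer with $k\le1/(2\xi)$ and $r\le\ln(k/6)/\ln(1/q)$. For any $r$ jointly distributed $(\alpha,\delta)$-hashes, there are $k$ clusters of at most $m$ points each such that, with probability at least $2/3$, one of them is split in every run.*

For example, take $\delta=1/n$, $m=\lfloor\sqrt n\rfloor$, $d\ge\ln n$, $\alpha=\Theta(\log n)$ and $k\le n^{c'/\log\log n}$. Then keeping each cluster whole in at least one run takes $\Omega(\log k)$ runs, however the runs are correlated.

**Corollary 5 (worst case).** *For $\alpha\ge1$, every partition of $\mathbb R^d$ into sets of diameter at most $\alpha$ has a unit ball that meets at least $(d/3)e^{cd/\alpha}$ parts. In particular, if every unit ball meets $O(d)$ parts, then $\alpha=\Omega(d)$.*

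**Proof idea.** We build a map that pulls each bucket inward and interpolates between buckets. Such a map preserves total signed volume. It crushes the region where few buckets meet, and it expands the remaining region by a factor of only about $q^{-j}$ in expectation. The remaining region must therefore have density at least about $q^j$. An unbounded bucket has no center to pull toward, so for Theorem 1 we obtain the direction of motion from the heat flow of the bucket.

### 1.2. Prior Work

**Worst-case counts.** Partitions in which small balls meet few cells are called sparse partitions (Jia et al., 2005) or consistent hashes. Czumaj et al. (2022) achieve $e^{16d/\alpha}\,O(d\log d)$ cells per unit ball for $16\le\alpha\le4d$; see also Filtser (2020).

Two lower bounds were known. Lebesgue's covering theorem gives $d+1$. Volume arguments give $e^{\Omega(d/\alpha)}$ (Filtser, 2020), and more precisely $(1+2/\alpha)^d$ (Vander Woude et al., 2023). For $O(d)$ cells per ball, these imply $\alpha=\Omega(d/\log d)$. Corollary 5 removes the logarithm. When $\alpha$ is much smaller than $d/\log d$, the volume bound remains better because of its constant in the exponent.

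**Random hashes.** Expected bucket counts are studied by Filtser et al. (2025) and Bhore et al. (2026). The case $j=1$ of Theorem 3 is the known lower bound for padded decompositions (see Naor, 2021). Lower bounds for LSH (Motwani et al., 2007; O'Donnell et al., 2014) concern pairs of points.

None of these bounds measures how often a third bucket appears when the mean is small. For instance, when $\alpha\ge3d$, the volume bound is consistent with $n(C)\le2$. We know of no earlier lower bound of the right order for $j\ge2$ in this regime. Waist inequalities (Gromov, 2003; Akopyan et al., 2016) are related, but they bound the size of a single fiber or intersection.

**Clustering.** The clustering guarantees of Bhaskara and Wijewardena have since been improved (e.g., Czumaj et al., 2026). Our lower bounds concern the hashing step, and do not apply to arbitrary clustering algorithms.

**Borrowed ideas.** Using Jacobian integrals in place of a topological argument is classical (e.g., Milnor, 1978). Random and exponentially distributed thresholds are standard in metric partitioning (e.g., Bartal, 1996). The heat estimates in Lemma 7 are well known (Hamilton, 1993), and Kim and Milman (2012) use logarithmic gradients of the heat flow to construct contractions.

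## 2. Notation and Preliminaries

Hashes are jointly measurable in the seed and the point, over a complete probability space. We write $[t]_0^1=\min\{1,\max\{0,t\}\}$, and $Dv$ for the Jacobian matrix of $v$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. We use the following standard bounds (see Boucheron et al., 2013). First,
$$\Pr[\|Z\|>3\sqrt d]\le e^{-2d},\qquad \Pr[\|Z\|\le\sqrt d/5]\le(e/25)^{d/2}\le e^{-d}.\tag{1}$$
Second, if $W$ is the maximum of at most $m$ linear forms in $Z$, each of norm at most $b$, then
$$\mathbb EW\le b\sqrt{2\ln m},\qquad \mathbb Ee^W\le e^{\mathbb EW+b^2/2}.\tag{2}$$

We also use the fact that the determinant is a null Lagrangian. If $V:\mathbb R^d\to\mathbb R^d$ is Lipschitz and vanishes outside a cube $Q$, then
$$\int_Q\det(I-DV)=\operatorname{vol}Q.\tag{3}$$
For smooth $V$, see Evans (2010, §8.1.4). The Lipschitz case follows by mollifying and applying bounded convergence on a larger cube.

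**Lemma 6.** *Let $P\succeq0$ be a symmetric $d\times d$ matrix, and let $y_i,z_i\in\mathbb R^d$ for $i$ in a finite set $J$. Then*
$$\Big|\det\Big(P+\sum_{i\in J}y_iz_i^{\mathsf T}\Big)\Big|\le e^{\operatorname{tr}P-d}\sum_{S\subseteq J}\ \prod_{i\in S}\big(e\,\|y_i\|\,\|z_i\|\big).$$

*Proof.* By continuity, we may assume that $P$ is invertible. Sylvester's identity and expansion in principal minors show that the determinant equals
$$\sum_{S\subseteq J}\det P\cdot\det\big(z_i^{\mathsf T}P^{-1}y_l\big)_{i,l\in S}.$$
Terms with $|S|>d$ vanish. For $|S|=a\le d$, the second factor is the inner product of $\bigwedge_{i\in S}z_i$ with $\bigwedge_{i\in S}P^{-1}y_i$. In absolute value, it is at most $\prod_{i\in S}\|y_i\|\|z_i\|$ times the product of the $a$ largest eigenvalues of $P^{-1}$. Multiplying that product by $\det P$ leaves a product of $d-a$ eigenvalues of $P$. Since $\mu\le e^{\mu-1}$ and all eigenvalues are nonnegative, this is at most $e^{\operatorname{tr}P-d+a}$. ∎

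**Lemma 7.** *Let $f:\mathbb R^d\to[0,1]$ be measurable and not almost everywhere zero. Put $h(x,t)=\mathbb Ef(x+\sqrt tZ)$ for $t>0$. With $\nabla$ and $\nabla^2$ denoting the gradient and Hessian in $x$,*
$$\|\nabla\ln h\|\le\sqrt{\frac{2\ln(1/h)}t},\qquad -\nabla^2\ln h\preceq\frac It,\qquad -\operatorname{tr}\nabla^2\ln h\ge-2\,\partial_t\ln h.$$
*In particular, $\sqrt{\ln(1/h)}$ is $1/\sqrt{2t}$-Lipschitz in $x$.*

*Proof.* Let $\nu$ have density $f(x+\sqrt tz)/h$ with respect to the law of $Z$, and let $\mu$ be its mean. Differentiating the Gaussian kernel gives $\nabla\ln h=\mu/\sqrt t$ and $\nabla^2\ln h=(\operatorname{Cov}\nu-I)/t$. The latter gives the second bound. By Jensen's inequality,
$$e^{\|\mu\|^2}\le\mathbb E_{z\sim\nu}\,e^{\langle\mu,z\rangle}\le e^{\|\mu\|^2/2}/h,$$
which gives the first. Finally, the heat equation gives $-\operatorname{tr}\nabla^2\ln h=-2\partial_t\ln h+\|\nabla\ln h\|^2$. ∎

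## 3. Upper Bounds by Coin Tossing

Let us first prove Proposition 2. Part (b) uses ball carving (Charikar et al., 1998; Andoni and Indyk, 2006). Part (a) uses correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). The counting argument is that of Bhaskara and Wijewardena. We make no claim about evaluation time.

*Proof of Proposition 2.* Associate to each $x$ a set $G_x$ in a Euclidean space. Let points of that space arrive over time as a Poisson process of unit intensity, and hash $x$ to the first arrival in $G_x$. For our choices of $G_x$, nearby points have an intersection of positive volume and a union of finite volume. So the hash is almost surely defined everywhere.

Only arrivals in $\bigcup_{x\in C}G_x$ affect $C$, and an arrival in $\bigcap_{x\in C}G_x$ takes all its remaining points. Hence
$$\Pr[n(C)>j]\le(1-p)^j,\qquad p=\frac{\operatorname{vol}\bigcap_{x\in C}G_x}{\operatorname{vol}\bigcup_{x\in C}G_x}.$$

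For (b), let $G_x$ be the ball of radius $\alpha/2$ about $x$. Then $p\ge\big(\frac{\alpha-2}{\alpha+2}\big)^d\ge e^{-8d/\alpha}$.

For (a), put $b=\sqrt{8\ell}/\alpha$. Let $G_x\subset\mathbb R^{d}\times(0,\infty)$ be the region under the density $\gamma_x$ of $x+Z/b$. The probability that $x$ and $y$ collide is at most
$$\int\min(\gamma_x,\gamma_y)\le\int\sqrt{\gamma_x\gamma_y}=e^{-b^2\|x-y\|^2/8},$$
which is at most $\delta$ when $\|x-y\|>\alpha$.

By translation, assume that $C\subseteq B(0)$. At the point $Z/b$ we have $\gamma_x/\gamma_0=\exp(b\langle x,Z\rangle-b^2\|x\|^2/2)$. Put $\kappa=b\sqrt{2\ln m}+b^2/2$. By (2), the union has volume at most $e^{\kappa}$. By Jensen's inequality and (2), the intersection has volume at least $e^{-\kappa}$. Thus $p\ge e^{-2\kappa}$, as required. ∎

## 4. Lower Bounds

### 4.1. A Covering Lemma

Consider a family of functions $g_i:\mathbb R^d\to[0,1]$. It has *multiplicity at most $j$* if at most $j$ of them are nonzero at any point. A point $x$ is *covered* if $g_i(x)=1$ for some $i$. Both theorems follow from the next lemma, which we prove in Section 5.

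**Lemma 8.** *Let $L,R,\Delta>0$, and let $(g_i)$ be a family of $L$-Lipschitz functions $\mathbb R^d\to[0,1]$ of multiplicity at most $j$. Suppose there are $C^1$ vector fields $v_i$ on $\mathbb R^d$ such that, wherever $g_i>0$,*
$$\|v_i\|\le R,\qquad Dv_i\text{ is symmetric and }Dv_i\preceq I,\qquad\operatorname{div}v_i\ge\Delta.$$
*Put $s=\Delta/(RL)$. Then the uncovered fraction of any cube of side $T$ is at least*
$$(1-e^{-s/1000})^j-e^{-\Delta/2}-\frac{2d}{LT}.$$
*If $Dv_i=I$ for all $i$ and $j\le d$, the term $e^{-\Delta/2}$ can be omitted.*

**Truncation.** The families that come from hashes need not have bounded multiplicity, so we trim them. Given $K$-Lipschitz functions $f_i:\mathbb R^d\to[0,1]$, let
$$f^*(x)=\sup_{|S|=j+1}\ \min_{i\in S}f_i(x),\qquad g_i=\max\{f_i-f^*,0\},$$
with $f^*=0$ if there are at most $j$ functions. We call $(g_i)$ the *truncation at $j$*. These functions are $2K$-Lipschitz, satisfy $g_i\le f_i$, and have multiplicity at most $j$. They agree with the $f_i$ at every point where at most $j$ of the $f_i$ are nonzero.

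### 4.2. Proof of Theorem 3

We begin with the simpler case, in which every bucket has a center.

*Proof.* Fix an outcome of $H_1,\dots,H_r$. For each bucket $A$, choose a point $c_A\in A$ and set
$$f_A(x)=[1-\operatorname{dist}(x,A)]_0^1,\qquad v_A(x)=x-c_A.$$
Truncate the family of $H_a$ at $j_a$, and take the union of the $r$ truncated families. It has multiplicity at most $j$. Lemma 8 applies with $L=2$, $R=2\alpha$, $\Delta=d$ and $Dv_A=I$, so $s=d/(4\alpha)$.

Suppose that $n_{H_a}(B(x))\le j_a$ for some $a$. Then truncation does not change the $a$th family at $x$, and the bucket containing $x$ covers it. So every uncovered $x$ has $n_{H_a}(B(x))>j_a$ for all $a$. Average over the hashes and over $x$ in a cube of side $T$, and let $T\to\infty$. ∎

*Proof of Corollary 5.* The preceding proof applies to any fixed partition, since it used no regularity of the buckets. Suppose that every unit ball meets at most $j$ parts, and put $M=e^{cd/\alpha}$. Then $j>d$ and $(1-1/M)^j\le e^{-d/2}$. Since $-\ln(1-1/M)\le1/(M-1)$, we get $2j\ge d(M-1)$. Adding $j\ge d$ gives $3j\ge dM$. ∎

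### 4.3. Proof of Theorem 1

We now have to handle unbounded buckets and finite clusters. We do both by smoothing each bucket at two scales,
$$t_0=\frac1{9d},\qquad t_1=\frac{25\alpha^2}{d},\qquad\text{with}\quad\Lambda=\ln\frac{t_1}{t_0}=2\ln(15\alpha).$$
The hypotheses give $16\ln2\le\ln m\le\ell\le d$.

Fix an outcome of the hashes, and ignore buckets of volume zero. For a bucket $A$, let
$$h_A(x,t)=\Pr[x+\sqrt tZ\in A],\qquad y_A(x,t)=\sqrt{\ln(1/h_A(x,t))}.$$
Define
$$f_A(x)=\min\Big\{\Big[2-\frac{4y_A(x,t_0)}{\sqrt{\ln m}}\Big]_0^1,\ \Big[\frac{8y_A(x,t_1)}{\sqrt\ell}-6\Big]_0^1\Big\}.$$
By Lemma 7, $f_A$ is $9\sqrt{d/\ln m}$-Lipschitz. From the definition,
$$f_A(x)>0\ \Longrightarrow\ h_A(x,t_0)>m^{-1/4}\ \text{ and }\ h_A(x,t_1)<e^{-9\ell/16},\tag{4}$$
$$h_A(x,t_0)\ge m^{-1/16}\ \text{ and }\ h_A(x,t_1)\le e^{-49\ell/64}\ \Longrightarrow\ f_A(x)=1.\tag{5}$$
The first claim supplies a substitute for the field $x-c_A$.

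**Claim 1.** *There is a smooth field $v_A$ that satisfies the conditions of Lemma 8 wherever $f_A>0$, with $R=15\alpha\sqrt{\ell/d}\,/\Lambda$ and $\Delta=\ell/(2\Lambda)$.*

*Proof of claim.* Let $\varepsilon=e^{-9\ell/16}$, and let $h=\varepsilon+(1-\varepsilon)h_A$ be the smoothing of $\max\{\mathbf 1_A,\varepsilon\}$. Set
$$v_A(x)=-\frac1\Lambda\int_{t_0}^{t_1}\nabla\ln h(x,t)\,dt.$$
This is a gradient, so $Dv_A$ is symmetric. We integrate the three bounds of Lemma 7 over $t$. Since $h\ge e^{-\ell}$, the first gives $\|v_A\|\le2\sqrt{2\ell t_1}/\Lambda\le R$. The second gives $Dv_A\preceq I$. The third telescopes to
$$\operatorname{div}v_A(x)\ge\frac2\Lambda\ln\frac{h(x,t_0)}{h(x,t_1)}.$$
If $f_A(x)>0$, then by (4) the ratio is at least $e^{-\ell/4}/(2\varepsilon)=e^{5\ell/16}/2\ge e^{\ell/4}$. ∎

As before, truncate the family of $H_a$ at $j_a$ and take the union. Lemma 8 applies with $L=18\sqrt{d/\ln m}$, which gives
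$$s=\frac{\sqrt{\ell\ln m}}{540\,\alpha},\qquad e^{-\Delta/2}=\xi.$$
Choose a cube $Q$, not depending on the hashes, with $2d/(LT)\le0.005q^j$. For every outcome, the uncovered fraction of $Q$ is at least
$$0.995\,q^j-\xi.\tag{6}$$

A point might be uncovered only because a bucket is too heavy at the larger scale. Call $x$ *exceptional* if some bucket $A$ of some $H_a$ has $h_A(x,t_0)\ge m^{-1/16}$ and $h_A(x,t_1)>e^{-49\ell/64}$.

**Claim 2.** *Each $x$ is exceptional with probability at most $\xi$.*

*Proof of claim.* Let $Z'$ be an independent copy of $Z$. Summing over the buckets of one hash $H_a$,
$$\mathbb E\sum_Ah_A(x,t_0)h_A(x,t_1)=\Pr\big[H_a(x+\sqrt{t_0}Z)=H_a(x+\sqrt{t_1}Z')\big].$$
The difference of the two points is distributed as $\sqrt{t_0+t_1}\,Z$. By (1), its norm is at most $\alpha$ with probability at most $e^{-d}\le\delta$. So the right side is at most $2e^{-\ell}$.

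By Markov's inequality, $H_a$ makes $x$ exceptional with probability at most $2e^{-\ell}m^{1/16}e^{49\ell/64}\le2e^{-11\ell/64}$. Since $r\le j\le e^{\ell/16}/2$, a union bound gives $e^{-7\ell/64}\le\xi$. ∎

Let us now construct the cluster. Draw $m$ independent points distributed as $x+\sqrt{t_0}Z$, and let $C_x$ consist of those that lie in $B(x)$.

**Claim 3.** *Fix the hashes. If $x$ is uncovered and not exceptional, then with probability at least $0.999$ we have $n_{H_a}(C_x)>j_a$ for all $a$.*

*Proof of claim.* Call $h_A(x,t_0)$ the mass of $A$. Suppose that some set of at most $j_a$ buckets of $H_a$ has total mass greater than $1-m^{-1/4}$. By (4), all other buckets of $H_a$ have $f_A(x)=0$, so truncation does not change this family at $x$. One of the chosen buckets has mass at least $1/(2j)\ge m^{-1/16}$. Since $x$ is not exceptional, (5) shows that this bucket covers $x$, a contradiction.

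Thus, while at most $j_a$ buckets are occupied, the next draw falls in a new bucket with probability at least $m^{-1/4}$. By (1), it falls outside $B(x)$ with probability at most $e^{-2d}\le m^{-1/4}/2$. In an unlimited sequence of draws, the expected time to occupy $j_a+1$ buckets is therefore at most $2(j_a+1)m^{1/4}$.

By Markov's inequality and a union bound over $a$, the first $m$ draws fail with probability at most $4jm^{-3/4}\le2m^{-11/16}\le2^{-10}$. ∎

To finish, let $\beta$ be the exceptional fraction of $Q$. Claim 2 gives $\mathbb E\beta\le\xi$. Choose $x$ uniformly in $Q$ and put $C=C_x$, independently of the hashes. By (6) and Claim 3, for every outcome of the hashes,
$$\Pr_C\big[n_{H_a}(C)>j_a\text{ for all }a\big]\ge0.99\,q^j-\xi-\beta.\tag{7}$$
Take expectations over the hashes, and fix a cluster that does at least as well as the average. This proves Theorem 1. ∎

*Proof of Corollary 4.* Take all $j_a=1$, and draw $k$ independent clusters as above. The hypotheses give $q^r\ge6/k\ge12\xi$. With probability at least $3/4$ we have $\beta\le4\xi$, and then the right side of (7) is at least $q^r/2\ge3/k$. So some cluster is split in every run with probability at least $\frac34(1-e^{-3})>\frac23$. By averaging, some fixed choice of the $k$ clusters does as well. ∎

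## 5. Proof of Lemma 8

Let $Q$ be the cube. Replace $g_i$ by $\min\{g_i,\,L\operatorname{dist}(\cdot,\mathbb R^d\setminus Q)\}$, and discard the functions that never take the value $1$. The hypotheses still hold, and the uncovered fraction of $Q$ grows by at most $2d/(LT)$.

Each remaining function is positive on an open ball of radius $1/L$ inside $Q$. By bounded multiplicity there are finitely many of them, say $g_1,\dots,g_N$. Let $u$ be the fraction of $Q$ that they leave uncovered.

Put $\zeta=0$ if $Dv_i=I$ for all $i$ and $j\le d$, and put $\zeta=e^{-\Delta/2}$ otherwise. We must show that
$$u+\zeta\ge(1-e^{-s/1000})^j.\tag{8}$$
All the $g_i$ are differentiable at almost every point. At such a point, $\nabla g_i=0$ whenever $g_i\in\{0,1\}$.

We use two estimates. The first is a version of the usual volume argument.

**Claim 4.** $u\ge1-je^{-s}$.

*Proof of claim.* The field $(e^{sg_i}-1)v_i$ is Lipschitz and compactly supported, so its divergence integrates to zero. Almost everywhere, this divergence is:

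- zero where $g_i=0$;
- at least $(e^s-1)\Delta$ where $g_i=1$;
- at least $(e^{sg_i}-1)\Delta-se^{sg_i}LR=-\Delta$ elsewhere.

Hence $\operatorname{vol}\{g_i=1\}\le e^{-s}\operatorname{vol}\{g_i>0\}$. Now sum over $i$. ∎

This says nothing once $j\ge e^s$. The second estimate is the main one.

**Claim 5.** *For $0<\eta\le1/2$ and $\lambda=\ln(1+1/\eta)$,*
$$1\le(u+\zeta)\,(1+2\eta)^j\sum_{a=0}^j\Big(\frac{8e\lambda}{s}\Big)^a.$$

*Proof of claim.* We construct a random field $V$ and apply (3).

**The field.** Let $\theta_i=\eta(e^{\lambda g_i}-1)$, which takes values in $[0,1]$. Choose independent thresholds $\tau_i$ uniformly in $[0,1-\eta]$, and define
$$p_i=\Big[\frac{\theta_i-\tau_i}{\eta}\Big]_0^1,\qquad w_i=\prod_{l<i}(1-p_l),\qquad w=\prod_{l\le N}(1-p_l),\qquad V=\sum_iw_ip_iv_i.$$
Note that $p_i=g_i$ wherever $g_i\in\{0,1\}$, and that $\sum_iw_ip_i=1-w$. The field $V$ is Lipschitz and vanishes outside $Q$.

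Fix a point $x\in Q$ at which all the $g_i$ are differentiable, and let $J=\{i:0<g_i(x)<1\}$. Then $|J|\le j$. If $x$ is covered, then $w=0$ and $|J|\le j-1$.

Almost surely, every $p_i$ is differentiable at $x$, with
$$\nabla p_i=\eta^{-1}\,\mathbf 1[0<p_i<1]\,\nabla\theta_i.$$
This vanishes for $i\notin J$. Differentiating $V$, we obtain
$$I-DV=P-\sum_{i\in J}w_iz_i(\nabla p_i)^{\mathsf T},$$
where
$$P=wI+\sum_iw_ip_i(I-Dv_i),\qquad z_i=v_i-\sum_{l>i}p_l\Big(\prod_{i<l'<l}(1-p_{l'})\Big)v_l.$$

Since $p_l>0$ implies $g_l>0$, the hypotheses give $P\succeq0$ and $\operatorname{tr}P\le d-\Delta(1-w)$. The coefficients in the sum defining $z_i$ are nonnegative and total at most one, so $\|z_i\|\le2R$ for $i\in J$.

Put $\chi(x)=1$ if $x$ is uncovered, and $\chi(x)=\zeta$ if it is covered. Then
$$|\det(I-DV)|\le\chi(x)\sum_{S\subseteq J}(2eR)^{|S|}X_S,\qquad X_S=e^{-\Delta(1-w)/2}\prod_{i\in S}w_i\|\nabla p_i\|.\tag{9}$$
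Indeed, Lemma 6 gives this bound with $e^{-\Delta(1-w)/2}$ in place of $\chi(x)$. That factor is at most $1$, and it equals $e^{-\Delta/2}$ at covered points. In the case $\zeta=0$, a covered point has $P=0$ and $|J|<d$, so the determinant vanishes there.

**Averaging one term.** Let $b_i=\max\{\theta_i(x)-\eta,0\}$. Then
$$\Pr[p_i=1]\ge b_i,\qquad\|\nabla\theta_i\|\le\lambda L(\theta_i+\eta)\le\lambda L(b_i+2\eta).$$
The $p_i$ are independent. On the interval $(0,1)$, each has density at most $\eta/(1-\eta)\le2\eta$.

Fix a nonempty $S\subseteq J$, and let $S^-=\{l\in J\setminus S:l<\max S\}$. For $i\in S$, put
$$w_i^S=\prod_{l\in S,\ l<i}(1-p_l),\qquad\varphi_i=w_i^Sp_i.$$
We have $w_i\le w_i^S$ and $1-w\ge\sum_{i\in S}\varphi_i$. Also, $X_S=0$ if $p_l=1$ for some $l\in S^-$. Therefore
$$\mathbb EX_S\le\prod_{l\in S^-}(1-b_l)\ \prod_{i\in S}\big(2\lambda L(b_i+2\eta)\big)\int_{(0,1)^S}e^{-\frac\Delta2\sum_{i\in S}\varphi_i}\prod_{i\in S}w_i^S\;dp.$$

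The map $(p_i)_{i\in S}\mapsto(\varphi_i)_{i\in S}$ sends $(0,1)^S$ injectively into the positive orthant. Its Jacobian matrix is triangular, with determinant $\prod_{i\in S}w_i^S$. So the integral is at most $(2/\Delta)^{|S|}$, and
$$(2eR)^{|S|}\,\mathbb EX_S\le\Big(\frac{8e\lambda}s\Big)^{|S|}\pi_S,\qquad\pi_S=\prod_{i\in S}(b_i+2\eta)\prod_{l\in S^-}(1-b_l).\tag{10}$$
This also holds for $S=\emptyset$, with $\pi_\emptyset=1$.

**Summing the terms.** Toss independent coins indexed by $J$, in increasing order. Coin $i$ shows heads with probability $(b_i+2\eta)/(1+2\eta)$ and tails with probability $(1-b_i)/(1+2\eta)$.

For $|S|=a$, the number $\pi_S$ is at most $(1+2\eta)^j$ times the probability that the first $a$ heads occur exactly at $S$. These events are disjoint, so
$$\sum_{|S|=a}\pi_S\le(1+2\eta)^j.$$
Together with (9) and (10), this gives
$$\mathbb E|\det(I-DV(x))|\le\chi(x)\,(1+2\eta)^j\sum_{a=0}^j(8e\lambda/s)^a.$$
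Now average over $x\in Q$. By (3) and Fubini's theorem, the left side averages to at least $1$. The function $\chi$ averages to at most $u+\zeta$. ∎

It remains to choose $\eta$.

**Case $s\le400$.** Take $\eta=1/2$, so that $8e\lambda=8e\ln3<24$. Claim 5 gives
$$u+\zeta\ge\big(2(1+24/s)\big)^{-j}=\Big(\frac s{2s+48}\Big)^j\ge\Big(\frac s{1000}\Big)^j,$$
which implies (8).

**Case $s>400$.** Take $\lambda=s/44$, so that $\eta=1/(e^{s/44}-1)$. Then $8e\lambda/s<1/2$ and $3\eta\le6e^{-s/44}\le e^{-s/1000}$.

If $j\eta\ge1$, Claim 5 gives
$$u+\zeta\ge\tfrac12e^{-2\eta j}\ge e^{-3\eta j}\ge(1-e^{-s/1000})^j.$$
If $j\eta<1$, then $j<e^{s/44}$, and Claim 4 gives $u\ge1-e^{-43s/44}\ge1-e^{-s/1000}$.

So (8) holds in every case, and the lemma follows. ∎

## 6. Conclusion

Within the ranges of Theorems 1 and 3, the geometric tail produced by coin tossing is forced on every data-oblivious Euclidean hash. Neither the shape of the buckets nor correlation between runs removes it.

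Two questions remain. At $\delta=1/n$, Theorem 1 stops being informative once the tail falls to about $n^{-1/(8\ln(15\alpha))}$, and we do not know whether this threshold can be lowered to $n^{-\Omega(1)}$. We have also not determined the sharp constant in the rate.
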